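# Optimality and Failure of Homodyne and Heterodyne Detection among All Local Measurements in Thermal Correlation Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well $K$ detectors can distinguish correlated from independent thermal light when only their classical records are combined. Each detector may apply any quantum measurement jointly to all its time slots, but the detectors share no entanglement and exchange no messages before measuring. Performance is the type-two error exponent at vanishing type-one error. For one source delivering $E\le 1/(2\sqrt K)$ photons per detector and slot, without background, homodyne detection is exactly optimal. For any number of sources, heterodyne detection is exactly optimal once every detector sees an independent background of at least $1/\sqrt2$ photons, and this constant is sharp. For one source with $E\ge2$ and no background, every Gaussian measurement is strictly suboptimal. For weak light of arbitrary coherence we determine the exponent to leading order. It follows that, for some fixed $\delta>0$, no algorithm approximates the exponent within a factor $1+\delta$ for all $K$ and all coherence matrices.

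## I. Introduction

Radio arrays, intensity interferometers and distributed receivers look for correlations in the same way: each station measures its own field, and a processing center compares the records. We study the limit that quantum mechanics places on this architecture.

A thermal field on $K$ detectors is described by a coherence matrix $C\ge0$ and the state

$$\rho_C=\mathbb E\bigotimes_{i=1}^K|\alpha_i\rangle\langle\alpha_i|,\qquad \mathbb E\,\alpha_i\bar\alpha_j=C_{ij},$$

where $\alpha$ is a circular complex Gaussian vector and $|\alpha_i\rangle$ is a coherent state. The competing hypothesis is the product $\sigma_C$ of its marginals.

Nötzel and Munar-Vallespir [1] treated one source of equal strength at all detectors, that is, the matrix $C_E$ with all entries equal to $E$. They showed that interfering the beams gives an error exponent of order $E$ as $E\to0$, whereas homodyne and heterodyne detection give order $E^2$. They left phase and intensity differences open. Their comparison also raises a more basic question: are these two receivers the best that separate stations can do?

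For two parties and one copy, this asks for the classical mutual information of a quantum state [2]. Mišta et al. [3] optimized it over Gaussian measurements for families of two-mode Gaussian states. They found that photon counting does better for some states, including pure entangled ones, and they left the unrestricted problem open in general.

Gaussian optimality is known for large families of states and ensembles when only one measurement is optimized [4]–[6]. Here $K$ measurements are optimized at once, and their non-Gaussian features can reinforce each other. Tsang [7] bounded the Fisher information of local measurements on single copies of weak light. The results of [8], [9] assume Gaussian measurements from the outset.

We prove converse bounds for arbitrary local measurements on arbitrarily many copies. They give the exact exponent in two regimes, and its leading order for all weak thermal fields. We also show that Gaussian optimality can fail although $\rho_C$ is separable. The weak-light formula leads to an uncomputability result, a phenomenon also reported for Gaussian networks [10].

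The converse uses a heat-flow interpolation, in the tradition of de Bruijn's identity [11] and stochastic localization [12]. We combine it with a higher-order form of the Yuen–Lax bound [13] and with Fiedler's matrix inequality [14]. The counterexample follows the idea of Hermite perturbations in [15].

## II. Problem Statement

The detectors hold $\rho_C^{\otimes n}$ or $\sigma_C^{\otimes n}$, with $C$ known and $K\ge2$. Detector $i$ applies an arbitrary POVM to its $n$ modes and reports the outcome $X_i$. The center decides from $(X_1,\dots,X_K)$.

Let $\beta_{n,\epsilon}$ be the infimum of the probability of deciding for $\rho_C$ under $\sigma_C$, over all such schemes that err with probability at most $\epsilon$ under $\rho_C$. Using natural logarithms, define

$$D_L(C):=\lim_{\epsilon\to0}\liminf_{n\to\infty}-\tfrac1n\ln\beta_{n,\epsilon}.$$

If $P$ is the law of the outcomes under $\rho_C^{\otimes n}$, their law under $\sigma_C^{\otimes n}$ is the product of the marginals $P_i$. Put

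$$\mathcal I:=D(P\,\|\,P_1\times\dots\times P_K),\qquad T_n(C):=\tfrac1n\sup\mathcal I,$$

with the supremum over all local POVMs. Then $T_n\ge T_1$ and

$$D_L(C)=\sup_nT_n(C).$$

Indeed, the classical Stein lemma applied to repeated blocks gives "$\ge$". Data processing gives $(1-\epsilon)\ln(1/\beta_{n,\epsilon})\le nT_n+\ln2$, and hence "$\le$". Shared randomness only averages $\mathcal I$, so it does not help.

## III. Results

For a matrix $S\ge0$ let

$$J(S):=\sum_i\ln(1+S_{ii})-\ln\det(1+S).$$

Heterodyne detection achieves $D_{\rm Ht}=J(C)$. Call $C$ *real up to phases* if a diagonal unitary conjugates it to a real matrix. This holds whenever $C$ has rank one or $K=2$. For such $C$, homodyne detection with matching phases achieves $D_{\rm Hm}=\frac12J(2C)$. We write $\|C\|$ for the operator norm and $E_*=\max_iC_{ii}$.

**Theorem 1 (homodyne detection).** Suppose that either

- (a) $C$ has rank one and $4E_*\|C\|\le1$, or
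- (b) $C$ is real up to phases and $2E_*(1+2\|C\|)\le1$.

Then $D_L(C)=T_n(C)=D_{\rm Hm}$ for every $n$.

For the states of [1], this gives

$$D_L(C_E)=\frac12\ln\frac{(1+2E)^K}{1+2KE}\qquad\text{for }E\le\frac1{2\sqrt K}.$$

Joint detection achieves $D_Q=EK\ln K+O(E^2)$ [1]. Its advantage over the best local receiver is therefore $D_Q/D_L\sim\ln K/((K-1)E)$ as $E\to0$.

**Theorem 2 (heterodyne detection).** If every eigenvalue of $C$ is at least $1/\sqrt2$, then $D_L(C)=T_n(C)=D_{\rm Ht}$ for every $n$. The statement is false for every smaller constant.

The hypothesis says that $C$ is an arbitrary thermal field plus independent backgrounds of $1/\sqrt2$ photons. The same constant separates homodyne from heterodyne detection in estimation problems restricted to Gaussian measurements [9].

**Theorem 3 (failure of Gaussian optimality).** For $C=C_E$ and every $E>0$, we have $T_1>D_{\rm Ht}$. The best exponent of local Gaussian measurements on any number of slots is $\max\{D_{\rm Hm},D_{\rm Ht}\}$. For $E\ge2$ this maximum equals $D_{\rm Ht}$, and so is strictly below $D_L$.

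For general phases, let $\tau=\frac1n\operatorname{tr}$ and define

$$\Gamma_n(C):=\max_{U_1,\dots,U_K\in U(n)}\sum_{i<j}\Big(|C_{ij}|^2+\operatorname{Re}\big[C_{ij}^2\,\tau(U_i^\dagger U_j)\big]\Big),\qquad\Gamma:=\sup_n\Gamma_n.$$

**Theorem 4 (weak light).** For every $C\ge0$,

$$(1+2\|C\|)^{-3}\,\Gamma(C)\le D_L(C)\le\Gamma(C).$$

Passive mixing of time slots followed by homodyne detection suffices for the lower bound.

**Corollary 5.** There is a $\delta>0$ such that no algorithm, given $K$ and a matrix $C\ge0$ with entries in $\mathbb Q+i\mathbb Q$, always returns $D_L(C)$ within a factor $1+\delta$.

## IV. Proofs and calculations

Subsection A turns the converse into a bound on Fisher information, and B splits that bound among the detectors. Subsections C–G prove the results in order. Three auxiliary lemmas are stated and proved in H.

### A. Heat flow

Write $C=N\cdot1+\Sigma$ with $N\ge0$ and $\Sigma\ge0$. Over $n$ slots, detector $i$ receives a coherent state of amplitude $\alpha_i+\nu_i\in\mathbb C^n$. The *signal* $\alpha$ has covariance $\Sigma\otimes1_n$, and the backgrounds $\nu_i$ are independent with covariance $N1_n$. Given $\alpha$, the outcomes are independent. Detectors with $\Sigma_{ii}=0$ are independent of the rest and are discarded.

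It suffices to treat POVMs with finitely many elements, each bounded below by a positive multiple of the identity. This is because $\mathcal I$ is a supremum over finite local partitions and is continuous on finite alphabets. This class of POVMs is invariant under displacements. Its outcome probabilities are bounded away from zero and have bounded derivatives of all orders in the amplitudes, which justifies the differentiations below.

Let $P(\cdot|\zeta)$ be the outcome law when the amplitudes are displaced by $\zeta=(\zeta_i)$. At $\zeta=0$ define the $\mathbb C^n$-valued scores

$$Z_i=\partial_{\bar\zeta_i}\ln P(X|\zeta),\qquad Y_i=\partial_{\bar\zeta_i}\ln P_i(X_i|\zeta_i).$$

Gaussian integration by parts, and differentiation of $\mathbb E\varphi(X_i)$ for any function $\varphi$, give

$$Y_i=\mathbb E[\alpha_i|X_i]/\Sigma_{ii},\qquad\mathbb E[Z_j\varphi(X_i)]=\delta_{ij}\,\mathbb E[Y_i\varphi(X_i)].\tag{1}$$

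For a $K\times K$ matrix $\Delta\ge0$, write $Z^\dagger\Delta Z=\sum_{ij}\Delta_{ij}Z_i^\dagger Z_j$ and set

$$\Lambda(\Delta):=\sum_i\Delta_{ii}\,\mathbb E|Y_i|^2-\mathbb E\,Z^\dagger\Delta Z.$$

Let $\Sigma(t)$ be a smooth path from $\Sigma(0)=0$ to $\Sigma(1)=\Sigma$ with $\dot\Sigma\ge0$. Suppose that every measurement satisfies $\Lambda(\dot\Sigma(t))\le n\lambda(t)$ at signal covariance $\Sigma(t)$, for $0<t\le1$. Then

$$T_n(C)\le\int_0^1\lambda(t)\,dt.\tag{2}$$

To see this, fix the POVMs. The law $P_t(x|\zeta)$ and its marginals solve $\partial_tP=\mathcal L_tP$, where $\mathcal L_t=\sum_{ij}\dot\Sigma_{ij}\,\partial_{\zeta_i}\!\cdot\partial_{\bar\zeta_j}$. The chain rule gives

$$(\partial_t-\mathcal L_t)(-P\ln P)=P\,Z^\dagger\dot\Sigma Z.$$

Since $\mathcal I=\sum_iH(X_i)-H(X)$, the quantity $(\partial_t-\mathcal L_t)\mathcal I(t,\zeta)$ equals $\Lambda(\dot\Sigma)$ for the displaced POVMs. Let $\zeta_t$ be Gaussian with covariance $(\Sigma-\Sigma(t))\otimes1_n$. Then

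$$\tfrac{d}{dt}\,\mathbb E\,\mathcal I(t,\zeta_t)=\mathbb E\,[(\partial_t-\mathcal L_t)\mathcal I](t,\zeta_t)\le n\lambda(t).$$

As $\mathcal I(0,\zeta)=0$ and $\zeta_1=0$, this proves (2).

We also use complex Hermite expansions. A square-integrable function $h_i(\alpha_i)$, regarded as a function of the standard Gaussian $\alpha_i/\sqrt{\Sigma_{ii}}$, is an orthogonal sum of components $h_i^{pq}$ of degree $p$ in $\alpha_i$ and $q$ in $\bar\alpha_i$. With $\hat\Sigma_{ij}=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$, Mehler's formula reads

$$\mathbb E\,\bar h_ih_j=\sum_{p,q}(\hat\Sigma_{ji})^p(\hat\Sigma_{ij})^q\,\langle h_i^{pq},h_j^{pq}\rangle.\tag{3}$$

### B. Reduction to a single detector

Write $\Sigma=wS$, with $w>0$ to be chosen, and let $\Pi=S(1+S)^{-1}$. We use the path $\Pi(t)=t\,\Pi(1)$, along which $t\dot S=S+S^2$. At a fixed time put

$$s_i=S_{ii},\quad\pi_i=\Pi_{ii},\quad d_i=(S+S^2)_{ii},\quad c_i=\frac{s_i^2}{\pi_i},\quad k_i=\frac1{\pi_i}-\frac1{s_i},$$

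$$F_i(x)=\frac{d_i}{1+x}-\frac{c_i}{1+k_ix}.$$

Jensen's inequality gives $k_i\ge1$, and Cauchy–Schwarz gives $c_i\le d_i$. Hence $F_i\ge0$ on $[0,\infty)$. Moreover $F_i(s_i)=d_i/(1+s_i)-s_i$, so

$$t\,\tfrac d{dt}J(S)=\sum_iF_i(s_i),\qquad t\,\Lambda(\dot\Sigma)=w\,\Lambda(S+S^2).\tag{4}$$

Let $V_i(X_i)\in\mathbb C^n$ be any statistics of mean zero, and let $h_i=\mathbb E[V_i|\alpha_i]$. Expand the nonnegative form $S+S^2$ at $Z-(1+S)^{-1}V$ and use (1). This gives

$$\mathbb E\,Z^\dagger(S+S^2)Z\ge2\sum_is_i\operatorname{Re}\mathbb E\,Y_i^\dagger V_i-\mathbb E\,V^\dagger\Pi V.$$

By conditional independence, $\mathbb E\,V^\dagger\Pi V=\sum_i\pi_i\mathbb E|V_i-h_i|^2+\mathbb E\,h^\dagger\Pi h$. Lemma 8 bounds the last term by $\sum_i\pi_ik_i\mathbb E|h_i|^2$. Therefore

$$\Lambda(S+S^2)\le\sum_i\Big[d_i\mathbb E|Y_i|^2-2s_i\operatorname{Re}\mathbb E\,Y_i^\dagger V_i+\pi_i\mathbb E|V_i-h_i|^2+\pi_ik_i\mathbb E|h_i|^2\Big].\tag{5}$$

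Each bracket involves only one detector. Fix one, drop its index, and write $E=\Sigma_{ii}=ws$.

Regard $\mathbb C^n$ as $\mathbb R^{2n}$. Let $e_l$ be orthonormal eigenvectors of the real covariance matrix of $Y$, keeping those with eigenvalue $\gamma_l>0$. Set

$$\xi_l=\operatorname{Re}e_l^\dagger\alpha,\qquad\hat\xi_l=\frac{\operatorname{Re}e_l^\dagger Y}{2\gamma_l}.$$

By (1), the linear part of $\mathbb E[\hat\xi_l|\alpha]$ is $\xi_l$. Thus

$$\hat\xi_l=\xi_l+r_l(\alpha)+\eta_l,$$

where $r_l$ has only Hermite components of total degree at least two and $\mathbb E[\eta_l|\alpha]=0$. Define

$$A_l=1+\tfrac2E\,\mathbb Er_l^2,\qquad u_l=2\,\mathbb E\eta_l^2.$$

Computing $\mathbb E\hat\xi_l^2$ in two ways gives $2\gamma_l=1/(EA_l+u_l)$. Choose $V=\sum_lb_l\hat\xi_le_l$ with real $b_l$. The bracket in (5) becomes

$$\frac12\sum_l\Big[\frac d{EA_l+u_l}-2sb_l+\pi b_l^2(kEA_l+u_l)\Big].$$

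Its minimum over the $b_l$ is

$$B:=\frac12\sum_l\Big[\frac d{EA_l+u_l}-\frac c{kEA_l+u_l}\Big]=\frac12\sum_l\frac{F(EA_l/u_l)}{u_l}.\tag{6}$$

The uncertainty principle constrains the pairs $(A_l,u_l)$. Let $\Omega_{ll'}=\operatorname{Im}e_l^\dagger e_{l'}$, and apply Lemma 6(ii) to $\sum_lz_l\hat\xi_l$ with complex $z_l$. The $(1,0)$ and $(0,1)$ components have squared norms $\frac E4z^\dagger(1-i\Omega)z$ and $\frac E4z^\dagger(1+i\Omega)z$. Every higher component has $(1+N)p+Nq\ge2N$. Hence the real matrix

$$\mathsf V_{ll'}=2\,\mathbb E\eta_l\eta_{l'}-(N+\tfrac12)\delta_{ll'}-\tfrac{4N}E\,\mathbb Er_lr_{l'}$$

satisfies $\mathsf V+\frac i2\Omega\ge0$. Lemma 7 therefore applies to its diagonal entries

$$v_l=u_l-(N+\tfrac12)-2N(A_l-1).\tag{7}$$

### C. Homodyne detection

*Proof of Theorem 1.* Take $N=0$ and $w=\frac12$, so that $S(1)=2C$ and $s=2E$.

Lemma 7 with $\psi(v)=1/(v+\frac12)$ gives $\sum_l1/u_l\le2n$. For a real function, $\|h^{pq}\|=\|h^{qp}\|$. Lemma 6(ii) applied to $\hat\xi_l$ therefore gives

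$$u_l\ge\tfrac12+(A_l-1)\ge A_l/2,$$

so $EA_l/u_l\le s$. If $F$ is nondecreasing on $[0,s]$, then (6) yields $wB\le\frac n2F(s)$. By (2) and (4), this implies $T_n(C)\le\frac12J(2C)$, as required.

It remains to check the monotonicity. Since $k\ge1$, the function $(1+x)^2F'(x)$ is nonincreasing, so it is enough to show $F'(s)\ge0$. Write $\langle\cdot\rangle$ for the $(i,i)$ matrix entry. Then

$$s(1+s)^2F'(s)=(1+s)^2(s-\pi)-sd=\Big\langle\frac{S(S-s)(1-sS)}{1+S}\Big\rangle=\Big\langle\frac{(S-s)^2(1-s-sS)}{1+S}\Big\rangle.$$

The last step uses $\langle S-s\rangle=0$.

If $S$ has rank one, its eigenvalues are $0$ and $\|S\|\ge s$. The first bracketed expression is then nonnegative when $s\|S\|\le1$. For general $S$, the second is nonnegative when $s(1+\|S\|)\le1$. Hypotheses (a) and (b) give these conditions at $t=1$. They persist along the path, because $S(t)\le S(1)$ and the rank is constant for $t>0$. ∎

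### D. Heterodyne detection

*Proof of Theorem 2.* Take $N=1/\sqrt2$ and $w=N+1$. Then $1+C=w(1+S(1))$, so $J(S(1))=J(C)$. Rewrite (6) as

$$2B=(d-c)\int_E^\infty\Phi(z)\,dz+c\int_E^{kE}\Phi(z)\,dz,\qquad\Phi(z)=\sum_l\frac{A_l}{(zA_l+u_l)^2}.$$

Both weights are nonnegative, and $k\ge1$. We claim that

$$\Phi(z)\le\frac{2n}{(z+w)^2}\qquad(z\ge0).\tag{8}$$

This gives $wB\le nF(s)$, and then $T_n(C)\le J(C)$ by (2) and (4).

Put $a=z+N+\frac12$. Since $2N\ge N+\frac12$, equation (7) gives $zA_l+u_l\ge aA_l+v_l$. Hence $\Phi(z)\le\sum_l\psi(v_l)$, where

$$\psi(v)=\sup_{A\ge1}\frac A{(aA+v)^2}=\begin{cases}(a+v)^{-2},&v\le a,\\ (4av)^{-1},&v\ge a.\end{cases}$$

This function is convex and decreasing. We bound $\psi(v)+\psi(v')$ for $v\le\frac12$ and $v'=1/(4v)$.

- If $v'\le a$, set $y=[(a+v)(a+v')]^{-1}$, which lies in $[0,(a+\frac12)^{-2}]$. The sum equals $a^{-2}\big(1+(a^2-\frac14)y\big)^2-2y$. This is convex in $y$, with endpoint values $a^{-2}$ and $2(a+\frac12)^{-2}$.
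- If $v'\ge a$, the sum is $(a+v)^{-2}+v/a$ with $0\le v\le1/(4a)$. This is convex in $v$. One endpoint gives $a^{-2}$, and the other belongs to the first case.

Finally, $a^{-2}\le2(a+\frac12)^{-2}$ exactly when $a\ge\frac12+\frac1{\sqrt2}$, which holds by the choice of $N$. Since $a+\frac12=z+w$, Lemma 7 gives (8).

For sharpness take $K=2$ and $C=N\cdot1+C_E$ with $0\le N<1/\sqrt2$. As $E\to0$,

$$\frac{D_{\rm Hm}}{D_{\rm Ht}}\to\frac{(N+1)^2}{2(N+\frac12)^2}>1.\qquad∎$$

### E. A non-Gaussian receiver

*Proof of Theorem 3.* Fix an integer $m\ge(1+E)(1+KE)$. Let $G=\hat a^m-\hat a^{\dagger m}$, where $\hat a$ is the annihilation operator, and let $G_L$ be its compression to at most $L$ photons. Each detector applies the unitary $e^{\theta G_L}$ and then heterodynes.

Let $f_\theta^{(k)}$ be the density of $k$ of the outcomes. Then

$$\mathcal I_\theta=\mathbb E_\theta\,\ell+D(f_\theta^{(K)}\|f_0^{(K)})-K\,D(f_\theta^{(1)}\|f_0^{(1)}),$$

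where $\ell$ is the unperturbed log-likelihood ratio,

$$\ell=\text{const}+\frac E{1+KE}\Big[\sum_{i\ne j}\bar X_iX_j-\frac{(K-1)E}{1+E}\sum_i|X_i|^2\Big].$$

By phase invariance, $\mathbb E_\theta\ell$ has no linear term in $\theta$. Let $b$ be its coefficient of $\theta^2$, and let $\chi_k=\frac12\int(\partial_\theta f^{(k)}_\theta|_{\theta=0})^2/f_0^{(k)}$.

Fatou's lemma, applied with $x\ln x-x+1\ge0$, gives $\liminf\theta^{-2}D(f^{(K)}_\theta\|f^{(K)}_0)\ge\chi_K$. The single-mode state changes on finitely many number states only, so $(f^{(1)}_\theta-f^{(1)}_0)/(\theta f^{(1)}_0)$ is uniformly bounded. Thus $\theta^{-2}D(f^{(1)}_\theta\|f^{(1)}_0)\to\chi_1$, and

$$\liminf_{\theta\to0}\frac{\mathcal I_\theta-D_{\rm Ht}}{\theta^2}\ge b+\chi_K-K\chi_1.\tag{9}$$

As $L\to\infty$, these coefficients converge to those computed with $G$. For $b$, the relevant commutators are banded, polynomially bounded uniformly in $L$, and converge entrywise, while photon numbers have exponential tails. For $\chi_k$, let $R=\sum_{i\le k}(G_L-G)_i$. Cauchy–Schwarz bounds the squared $L^2(1/f_0)$ distance between the two derivatives by $4\operatorname{tr}(R\rho_CR^\dagger)$, which tends to zero.

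We now compute with $G$. The commutators are

$$[\hat a,G]=-m\hat a^{\dagger(m-1)},\quad[[\hat a,G],G]=m[\hat a^m,\hat a^{\dagger(m-1)}],\quad[[\hat a^\dagger\hat a,G],G]=2m[\hat a^m,\hat a^{\dagger m}].$$

The coefficients of $\theta^2$ in $\mathbb E|X_i|^2$ and in $\mathbb E\bar X_iX_j$, $i\ne j$, are therefore

$$m\,m!\,\big[(1+E)^m-E^m\big]\qquad\text{and}\qquad m\,m!\,\big[E^{m-1}+E(1+E)^{m-1}-E^m\big].$$

Substituting into $\ell$ gives

$$b=\frac{K(K-1)\,m\,m!\,E^m}{(1+E)(1+KE)}.$$

Next, $\partial_\theta\ln f^{(k)}_\theta|_{\theta=0}=2\operatorname{Re}\big(k\hat\alpha^m-\sum_{i\le k}X_i^m\big)$, where $\hat\alpha$ is the posterior mean of the common amplitude. We have $\mathbb E\hat\alpha\bar X_i=E$ and $\mathbb E|\hat\alpha|^2=E\omega_k$, with $\omega_k=kE/(1+kE)$. Wick's formula gives

$$\chi_k=m!\,\big[k(1+E)^m+E^m(k^2\omega_k^m-k^2-k)\big].$$

The right side of (9) thus tends to

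$$m!\,E^m\Big[K(K-1)\Big(\frac m{(1+E)(1+KE)}-1\Big)+K^2\omega_K^m-K\omega_1^m\Big].$$

This is positive, by the choice of $m$ and because $\omega_K>\omega_1$. Taking $L$ large and then $\theta$ small proves $T_1>D_{\rm Ht}$.

*Gaussian measurements.* Up to classical post-processing, a Gaussian measurement projects onto displaced copies of a pure Gaussian state, with homodyne limits included [16]. The covariance eigenvalues of that state come in pairs $v,1/(4v)$. The real signal-to-noise matrix $M_i$ of detector $i$ has eigenvalues $E/(v+\frac12)$, which therefore come in pairs with sum $2E$. By concavity of $\ln\det$,

$$\mathcal I=\frac12\ln\frac{\prod_i\det(1+M_i)}{\det(1+\sum_iM_i)}\le\frac1K\sum_i\frac12\ln\frac{\det(1+M_i)^K}{\det(1+KM_i)}.$$

A pair with product $y\in[0,E^2]$ contributes $\frac12\ln\frac{(1+2E+y)^K}{1+2KE+K^2y}$ to a summand. The derivative in $y$ has the sign of $Ky-1$, so the maximum is at an endpoint. The endpoint values are $D_{\rm Hm}$ and $D_{\rm Ht}$.

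Finally, with $x=E^2/(1+2E)$, the inequality $D_{\rm Ht}\ge D_{\rm Hm}$ reads $(1+x)^K\ge1+K^2E^2/(1+2KE)$. For $E\ge2$ we have $x^2/2\ge\frac14\ge E/2-x$. Hence $(1+x)^K\ge1+K(x+x^2/2)\ge1+KE/2$, which suffices. ∎

### F. Weak light with arbitrary phases

*Proof of Theorem 4.* For the upper bound take $N=0$ and $\Sigma(t)=tC$. Expanding the form $\Sigma$ at $Z-Y$ and using (1) gives

$$\Lambda(\Sigma)\le\sum_{i\ne j}\Sigma_{ij}\,\mathbb E\,Y_i^\dagger Y_j.$$

By (1), $\mathbb E[Y_i|\alpha_i]=H_i\alpha_i+U_i\bar\alpha_i+r_i$. Here $H_i=\mathbb EY_iY_i^\dagger$, $U_i=\mathbb EY_iY_i^T$, and $r_i$ collects the Hermite degrees from two on. Conditional independence and (3) give

$$\Lambda(\Sigma)\le\sum_{i\ne j}\Big[|\Sigma_{ij}|^2\Big(\operatorname{tr}H_iH_j+\frac{\|r_i\|\,\|r_j\|}{\sqrt{\Sigma_{ii}\Sigma_{jj}}}\Big)+\Sigma_{ij}^2\operatorname{tr}U_i^\dagger U_j\Big].\tag{10}$$

Fix a detector and write $E=\Sigma_{ii}$ and $\omega=E/(1+E)$. Lemma 6(i) applied to $e^\dagger Y$, for all vectors $e$, gives $H\ge(1+E)H^2$. So $H\le1$, and $\|U\|\le1$ by Cauchy–Schwarz.

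Now sum Lemma 6(i) over a basis. Use its first form for the components with $p\ge1$, and its second for those with $p=0$ and $q\ge2$. This yields

$$E\operatorname{tr}H^2+\|r\|^2\le(\omega+\omega^2)\operatorname{tr}H\le En.$$

By Cauchy–Schwarz, each round bracket in (10) is at most $n$. The remaining sum is affine in each contraction $U_i$, so it is maximized by unitaries. Hence $\Lambda(\dot\Sigma)=\Lambda(\Sigma)/t\le2nt\,\Gamma_n(C)$, and (2) gives $T_n\le\Gamma_n$.

For the lower bound, take unitaries $U_i$ attaining $\Gamma_n$ and two blocks of $n$ slots, with amplitudes $\alpha$ and $\alpha'$. Detector $i$ applies the interferometer $U_i^\dagger$ to its first block. It combines the two blocks on balanced beam splitters and homodynes conjugate quadratures at the two outputs. After rescaling, the outcome is

$$X_i=U_i^\dagger\alpha_i+\bar\alpha_i'+W_i,$$

with independent standard complex Gaussian noise $W_i$. Thus

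$$\mathbb EX_iX_j^\dagger=\delta_{ij}1_n+C_{ij}U_i^\dagger U_j+\bar C_{ij}1_n.$$

Let $1+R$ be the correlation matrix of $X$, and put $\kappa=1+2\|C\|$. Then $\operatorname{tr}R=0$, $1+R\le\kappa$ and $\operatorname{tr}R^2\ge4n\Gamma_n/\kappa^2$. Since $x-\ln(1+x)\ge x^2/(2\kappa)$ for $0<1+x\le\kappa$,

$$2n\,T_{2n}\ge-\ln\det(1+R)\ge2n\,\Gamma_n/\kappa^3.\qquad∎$$

### G. Uncomputability

We use MIP\*=RE [17] in its synchronous form with constant answer size [18]; see also [19, Sec. 1 and Thm. 2.2]. It provides a constant $g$ and an algorithm that maps each Turing machine to a rational distribution $\mu(x,y)$ on finitely many question pairs and to sets $L_{xy}\subset\{1,\dots,g\}^2$. The infimum of

$$\sum_{x,y}\mu(x,y)\sum_{(a,b)\in L_{xy}}\tau(P_{xa}P_{yb})\tag{11}$$

over all $n$ and all projective measurements $(P_{xa})_a$ on $\mathbb C^n$ is $0$ if the machine halts, and at least $\frac12$ otherwise.

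*Proof of Corollary 5.* We encode projections by unitaries, using a variant of a device of Regev, Slofstra and Vidick [20, Prop. 3.2]. Take unitary variables $U_0,R_{xa},R'_{xa}$. Put $p_{xa}=(U_0+R_{xa})/2$ and $\|M\|_2^2=\tau(M^\dagger M)$, and define

$$\varepsilon_x=\Big\|\sum_ap_{xa}-U_0\Big\|_2^2+\sum_a\|3R_{xa}+4iU_0-5R'_{xa}\|_2^2,$$

$$\mathcal Q=\sum_{x,y}\mu(x,y)\Big[\sum_{(a,b)\in L_{xy}}\operatorname{Re}\tau(p_{xa}^\dagger p_{yb})+\lambda(\varepsilon_x+\varepsilon_y)\Big].$$

If the machine halts, the choice $U_0=1$, $R=2P-1$, $R'=(3R+4i)/5$ shows that $\inf\mathcal Q\le0$.

Suppose it does not halt. By left multiplication we may assume $U_0=1$. Implied constants below depend only on $g$, and $\varepsilon_x=O(1)$.

For $M=3R_{xa}+4i$ we have $M^\dagger M-25=24\operatorname{Im}R_{xa}$ and $\|M^\dagger M-25\|_2\le12\|M-5R'_{xa}\|_2$. Rounding the eigenvalues of $R_{xa}$ to $\pm1$ therefore gives projections $\tilde p_a$ with $\|\tilde p_a-p_{xa}\|_2=O(\varepsilon_x^{1/2})$. Their sum $\tilde p$ is within $O(\varepsilon_x^{1/2})$ of $1$, so

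$$\sum_{a\ne b}\|\tilde p_a\tilde p_b\|_2^2=\tau(\tilde p^2-\tilde p)=O(\varepsilon_x^{1/2}).$$

Define the projective measurement $(P_{xa})_a$ by rounding the spectrum of $T=\sum_aa\,\tilde p_a$ to $\{1,\dots,g\}$. Then

$$\|(1-P_{xa})\tilde p_a\|_2\le2\|(T-a)\tilde p_a\|_2=O(\varepsilon_x^{1/4}).$$

The identity

$$P_{xa}-\tilde p_a=P_{xa}(1-\tilde p)+\sum_{b\ne a}P_{xa}\tilde p_b-(1-P_{xa})\tilde p_a$$

now gives $\|P_{xa}-p_{xa}\|_2=O(\varepsilon_x^{1/4})$.

Let $\varepsilon$ be the $\mu$-average of $\varepsilon_x+\varepsilon_y$. By (11) and concavity, $\mathcal Q\ge\frac12-O(\varepsilon^{1/4})+\lambda\varepsilon$. Hence $\mathcal Q\ge\frac14$ for a sufficiently large constant integer $\lambda$.

Label the unitary variables $U_1,\dots,U_K$ and expand

$$\mathcal Q=q_0-\sum_{i<j}\operatorname{Re}\big[q_{ij}\,\tau(U_i^\dagger U_j)\big].$$

The coefficients are computable, and $\sum_{i<j}|q_{ij}|$ is bounded by a universal constant. Choose a Hermitian $C^0$ with $(C^0_{ij})^2=q_{ij}$ for $i<j$, and with diagonal large enough that $C^0>0$. Then

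$$t^{-2}\,\Gamma(tC^0)=\sum_{i<j}|q_{ij}|+q_0-\inf\mathcal Q\le2\sum_{i<j}|q_{ij}|.$$

Rational approximation of $C^0$ changes this by an arbitrarily small, controlled amount. For small rational $t$, Theorem 4 shows that an estimate of $D_L(tC^0)$ within a factor $1+\delta$ determines $\inf\mathcal Q$ up to $O(\delta)$. For a small universal $\delta$, this would decide the halting problem. ∎

### H. Proofs of Lemmas 6, 7 and 8

**Lemma 6.** Consider one detector with signal variance $E>0$ and background $N$. Let $y$ be a complex function of its outcome, and let $h=\mathbb E[y|\alpha]$.

- (i) If $N=0$, then $\mathbb E|y|^2\ge\sum_{p,q}(1+1/E)^p\|h^{pq}\|^2$. The same holds with exponent $q$.
- (ii) For every $N\ge0$, $\ \mathbb E|y-h|^2\ge\frac1E\sum_{p,q}\big((1+N)p+Nq\big)\|h^{pq}\|^2$.

*Proof.* Let $(M_x)$ be the POVM and put $\hat y=\sum_xy(x)M_x$. Expanding $\sum_x(y(x)-\hat y)M_x(y(x)-\hat y)^\dagger\ge0$ gives $\sum_x|y(x)|^2M_x\ge\hat y\hat y^\dagger$.

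Let $N=0$. The displaced number states $\mathcal D(\alpha)|\mu\rangle$, $\mu\in\mathbb N^n$, form an orthonormal basis. They satisfy $\langle\alpha|\hat y\,\mathcal D(\alpha)|\mu\rangle=\partial_\alpha^\mu h/\sqrt{\mu!}$, so

$$\mathbb E\big[|y|^2\,\big|\,\alpha\big]\ge\sum_\mu|\partial_\alpha^\mu h|^2/\mu!.$$

After averaging over $\alpha$, the terms with $|\mu|=j$ give $\sum_{p,q}\binom pjE^{-j}\|h^{pq}\|^2$. Summing over $j$ proves the first form of (i). Replacing $y$ by $\bar y$ proves the second.

For $N=0$, part (ii) follows from (i) and Bernoulli's inequality. For $N>0$, fix $\alpha$ and apply (i) to $y-h(\alpha)$, with the background in the role of the signal. Keeping only the components of degree one gives

$$\operatorname{Var}(y|\alpha)\ge(1+N)|\partial_\alpha h|^2+N|\partial_{\bar\alpha}h|^2.$$

Averaging over $\alpha$ proves (ii). ∎

**Lemma 7.** Let $e_l\in\mathbb C^n$ be orthonormal over $\mathbb R$, let $\Omega_{ll'}=\operatorname{Im}e_l^\dagger e_{l'}$, and let $\mathsf V$ be real symmetric with $\mathsf V+\frac i2\Omega\ge0$. Let $\psi\ge0$ be continuous, convex and nonincreasing on $[0,\infty)$, with $\psi(v)+\psi(1/(4v))\le b$ for all $v>0$. Then $\sum_l\psi(\mathsf V_{ll})\le nb$.

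*Proof.* Complete the $e_l$ to a real orthonormal basis. For any $\delta>0$, the matrix $(\mathsf V+\delta)\oplus L\cdot1$ satisfies the hypothesis once $L$ is large. As $\psi$ is nonnegative and continuous, we may therefore assume that there are $2n$ vectors and that $\mathsf V>0$.

Then $\Omega$ is orthogonal, and $\mathsf V\pm\frac i2\Omega\ge0$ gives $\|\mathsf V^{-1/2}\Omega\mathsf V^{-1/2}\|\le2$. Equivalently, $\Omega^T\mathsf V^{-1}\Omega\le4\mathsf V$. By Weyl's monotonicity theorem, the ordered eigenvalues of $\mathsf V$ satisfy $\lambda_j\lambda_{2n+1-j}\ge\frac14$. Convexity and pairing now give

$$\sum_l\psi(\mathsf V_{ll})\le\sum_j\psi(\lambda_j)\le nb.\qquad∎$$

**Lemma 8.** In the notation of Subsection B, all square-integrable functions $h_i(\alpha_i)$ of mean zero satisfy

$$\mathbb E\,h^\dagger\Pi h\le\sum_i(1-\pi_i/s_i)\,\mathbb E|h_i|^2.$$

*Proof.* Let $W=1+S$, and let $\circ$ denote the entrywise product. We first recall the proofs of the Fiedler inequalities $W^{-1}\circ W\ge1$ and $W^{-1}\circ W^T\ge1$. The first follows from the Schur product theorem applied to

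$$\begin{pmatrix}W&1\\1&W^{-1}\end{pmatrix}\circ\begin{pmatrix}W^{-1}&1\\1&W\end{pmatrix}.$$

For the second, $z^\dagger(W^{-1}\circ W^T)z$ is the squared Frobenius norm of $W^{-1/2}\operatorname{diag}(z)W^{1/2}$. That matrix has eigenvalues $z_i$, so its squared norm is at least $|z|^2$.

Since $\Pi=1-W^{-1}$, we have

$$\operatorname{diag}(s_i-\pi_i)-\Pi\circ S=W^{-1}\circ W-1\ge0,$$

and likewise with $S^T$ and $W^T$ as the second factors. Put $\Theta=\operatorname{diag}(1-\pi_i/s_i)$. Rescaling gives $\Pi\circ\hat\Sigma\le\Theta$ and $\Pi\circ\hat\Sigma^T\le\Theta$.

Entrywise multiplication by $\hat\Sigma$ or $\hat\Sigma^T$ preserves positivity and fixes $\Theta$. Hence

$$\Pi\circ(\hat\Sigma^T)^{\circ p}\circ\hat\Sigma^{\circ q}\le\Theta\qquad\text{whenever }p+q\ge1.$$

Applying this to each Hermite coefficient in (3) proves the lemma. ∎

## V. Conclusion

For detectors that neither communicate before measuring nor share entanglement, the two benchmarks of [1] are the true limits in the regimes of Theorems 1 and 2. There, quantum memories and collective processing at the stations bring no gain. Outside those regimes the benchmarks can fail: bright noise-free light favors a non-Gaussian measurement, and general weak fields have an uncomputable exponent.

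We have not determined $D_L(C_E)$ for $E>1/(2\sqrt K)$, nor the size of the gain in Theorem 3. Our converses concern vanishing type-one error, and a strong converse for fixed $\epsilon$ remains open.

## References

[1] J. Nötzel and P. Munar-Vallespir, "Infinite-fold asymptotic quantum advantage in classical optical correlation sensing," arXiv:2503.17235.

[2] B. M. Terhal, M. Horodecki, D. W. Leung and D. P. DiVincenzo, "The entanglement of purification," *J. Math. Phys.* 43, 4286 (2002).

[3] L. Mišta Jr., R. Tatham, D. Girolami, N. Korolkova and G. Adesso, "Measurement-induced disturbances and nonclassical correlations of Gaussian states," arXiv:1012.4302.

[4] S. Pirandola, G. Spedalieri, S. L. Braunstein, N. J. Cerf and S. Lloyd, "Optimality of Gaussian discord," *Phys. Rev. Lett.* 113, 140405 (2014).

[5] A. S. Holevo, "Gaussian maximizers for quantum Gaussian observables and ensembles," *IEEE Trans. Inf. Theory* 66, 5634 (2020).

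[6] G. Adesso, "Optimality of Gaussian entanglement of formation," arXiv:2608.01909.

[7] M. Tsang, "Quantum nonlocality in weak-thermal-light interferometry," *Phys. Rev. Lett.* 107, 270402 (2011).

[8] F. Girardi, J. Rizzo, L. Turner, G. Adesso and L. Lami, "A fully Gaussian quantum Stein's lemma," arXiv:2609.40307.

[9] J. Navarro, S. Morelli, M. Sanz and M. Mehboudi, "On super additivity of Fisher information in fully Gaussian metrology," arXiv:2512.20534.

[10] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[11] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inf. Control* 2, 101 (1959).

[12] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.* 23, 532 (2013).

[13] H. P. Yuen and M. Lax, "Multiple-parameter quantum estimation and measurement of nonselfadjoint observables," *IEEE Trans. Inf. Theory* 19, 740 (1973).

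[14] M. Fiedler, "Über eine Ungleichung für positiv definite Matrizen," *Math. Nachr.* 23, 197 (1961).

[15] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory* 58, 721 (2012).

[16] A. Serafini, *Quantum Continuous Variables*, CRC Press, 2017.

[17] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, "MIP\*=RE," arXiv:2001.04383.

[18] Y. Dong, H. Fu, A. Natarajan, M. Qin, H. Xu and P. Yao, "The computational advantage of MIP\* vanishes in the presence of noise," arXiv:2312.04360.

[19] E. Culf and K. Mastel, "RE-completeness of entangled constraint satisfaction problems," arXiv:2410.21223.

[20] M. Musat and M. Rørdam, "Non-closure of quantum correlation matrices and factorizable channels that require infinite dimensional ancilla," arXiv:1806.10242.
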